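# Covert Communication at Positive Rates: A Strong Converse, and the Exact Second-Order Term for Channels without Zero Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZivariFard, Wang and Ashikhmin determined the trade-off between message rate and secret-key rate for covert communication over a discrete memoryless channel (DMC), when the error probability $\epsilon$ and the warden's total variation distance $\delta$ both vanish. We study this trade-off at fixed $\epsilon$ and $\delta$. For every DMC, their region is unchanged when $\epsilon+\delta<1$, and rates outside it force $\epsilon+\delta\ge1-e^{-cn}$. Our main result concerns DMCs with no zero transition probability to either output and with positive covert capacity $C(R_K)$. For $\epsilon,\delta>0$ with $\epsilon+\delta<1$ and a key of $nR_K+B_K\sqrt n$ nats, the longest message has $nC(R_K)+B^*\sqrt n+o(\sqrt n)$ nats. The constant $B^*$ is the value of a Gaussian optimization problem that does not involve the blocklength. This holds at every $R_K>0$, and at $R_K=0$ if some covert input law gives the receiver more information than the warden. We evaluate $B^*$ in closed form for a binary symmetric example with small $\epsilon=\delta$.

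## I. Introduction

A covert code must be decodable by its receiver, while a warden's observations remain statistically close to those produced by an idle transmitter. On many channels this limits the message to order $\sqrt n$ bits in $n$ channel uses [2]–[4]. Linear growth is possible in several situations:

- *An outside resource is available.* Examples are a friendly jammer [5] and channel state information at the transmitter [6].
- *The innocent symbol is redundant.* A mixture of other inputs then reproduces the warden's idle output distribution [4].

The second situation is the subject of [1]. Theorem 1 of that paper gives the region of achievable message and key rates for every DMC, with stochastic encoding. It is a first-order statement, and its converse requires both the error probability and the warden's distance to vanish.

### A. Our Contributions

We strengthen [1, Theorem 1] in two steps. Theorem 1 gives the rate region of every DMC for every $\epsilon<1$ and every $\delta$, with an exponential strong converse. Theorem 2, our main result, gives the exact $\sqrt n$ term of the optimal message length for $\epsilon,\delta>0$ with $\epsilon+\delta<1$. It assumes nonzero transition probabilities, a positive covert rate, and a strict feasibility condition that is automatic at positive key rates. It needs no ordering between the two channels and no uniqueness of the optimal input law.

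The difficulty lies in the converse. The region involves an auxiliary random variable, and the log-likelihood ratios of a stochastic code are not sums of independent terms. We show that, for a nearly optimal code, the fluctuations at both terminals are controlled by the receiver's one-step predictions. We then show that the resulting variances are asymptotically fixed before the channel noise is drawn.

### B. State of the Art

Positive-rate covert capacity with a common output and unlimited key is given in [4]. The related stealth problem with a secrecy constraint is solved in [7]. Second-order results for covert communication [8], [9] concern the square-root regime. For wiretap channels, second-order bounds appear in [10], and fixed-error capacities in [11], [12]. We know of no earlier strong converse or second-order expansion for the region of [1].

Theorem 1 and Lemma 3 adapt the change-of-measure method of Tyagi and Watanabe [11], which builds on work of Gu and Effros. We also use the Csiszár sum identity and the support lemma [13], Marton's coupling inequality [14], and the usual soft-covering estimate [15]. Designing type deviations at scale $n^{-1/2}$ is an idea used by Li and Li [16]. Wagner, Shende and Altuğ [17] showed that feedback can help by steering the variance of an information density. Lemma 5 excludes such an effect here.

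### C. Notation

Alphabets are finite and logarithms are natural. We write $I$, $H$ and $D$ for mutual information, entropy and relative entropy. For a channel $W$, the row for input $x$ is $W_x$, and $pW$ is the output distribution for input distribution $p$. The indicator vector of $z$ is $e_z$, and $|\cdot|$ applied to a vector is the Euclidean norm. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$.

### D. Paper Organization

Section II gives the model. Section III states the results, describes the underlying geometry and works out an example. Section IV concludes. The theorems are proved in the appendices.

## II. Problem Statement

Let $W$ and $V$ be the marginals of a DMC from $X$ to the receiver's output $Y$ and to the warden's output $Z$. Let $x_0$ be the innocent symbol and $q\triangleq V_{x_0}$. The Shannon capacity of $W$ is $C_W$. Only the marginals matter, so we take $Y$ and $Z$ independent given $X$.

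**Definition 1.** An $(M,K,n)$ code has a uniform message with $M$ values and an independent uniform key with $K$ values. A stochastic encoder maps the pair $J=(\text{message},\text{key})$ to $X^n$. A decoder maps $Y^n$ and the key to a message. The code is an *$(\epsilon,\delta)$-code* if its average error probability is at most $\epsilon$ and
$$\tfrac12\sum_{z^n}\big|P(z^n)-q^{\otimes n}(z^n)\big|\le\delta .$$
The largest $M$ for which such a code exists is $M^*(n,K,\epsilon,\delta)$.

Let $\mathcal C_{\epsilon,\delta}$ be the closure of the set of nonnegative rate pairs $(R,R_K)$ achieved by sequences of $(\epsilon+o(1),\delta+o(1))$-codes. Theorem 1 of [1] states that
$$\mathcal C_{0,0}=\{(R,R_K):R_K\ge0,\ 0\le R\le C(R_K)\},$$
where
$$C(R_K)\triangleq\max\{I(U;Y):\ p_Z=q,\ I(U;Z)-I(U;Y)\le R_K\}.\tag{1}$$
The maximum is over laws $\pi=p_{UX}$ with $U-X-(Y,Z)$. By the support lemma, it is attained and the region is closed.

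## III. Classical Point-to-Point Channels

We begin with the first-order region, and then turn to the second-order term.

**Theorem 1 (Capacity Region at Fixed Errors).** *For every DMC, $0\le\epsilon<1$ and $0\le\delta\le1$,*
$$\mathcal C_{\epsilon,\delta}=\begin{cases}\mathcal C_{0,0},&\epsilon+\delta<1,\\ [0,C_W]\times[0,\infty),&\epsilon+\delta\ge1.\end{cases}$$
*If $R,R_K\ge0$ and $(R,R_K)\notin\mathcal C_{0,0}$, there is $c>0$ such that, for all large $n$, every $(\epsilon,\delta)$-code with $M\ge e^{nR}$ and $K\le e^{nR_K}$ has $\epsilon+\delta\ge1-e^{-cn}$.*

The proof is in Appendix A.

### A. The Second-Order Term

Fix $R_K\ge0$ and $B_K\in\mathbb R$, and assume the following.

- **(A1)** Every entry of $W$ and $V$ is at least some $w>0$.
- **(A2)** $C\triangleq C(R_K)>0$.
- **(A3)** Some law with $p_Z=q$ has $I(U;Z)-I(U;Y)<R_K$.

When $R_K>0$, the constant input $x_0$ satisfies (A3).

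For any law $\pi$, put
$$a(\pi)\triangleq I(U;Y),\qquad b(\pi)\triangleq \mathbb E\,D(p_{Z|U}\|q),\qquad c(\pi)\triangleq p_Z-q .$$
The last vector lies in $\mathcal H\triangleq\{\xi\in\mathbb R^{\mathcal Z}:\sum_z\xi_z=0\}$. Define
$$\mathcal K\triangleq\bigcup_\pi\{(a,b,c):\ a\le a(\pi),\ b-a\ge b(\pi)-a(\pi),\ c=c(\pi)\}.$$
We always mix laws with the mixing index included in $U$. Then $a$ is concave and $b,c$ are linear, so $\mathcal K$ is convex. Put $b^*\triangleq C+R_K$ and $k^*\triangleq(C,b^*,0)$. The tangent cone of $\mathcal K$ at $k^*$ is
$$\mathcal T\triangleq\operatorname{closure}\{\tau(k-k^*):\tau\ge0,\ k\in\mathcal K\}.$$

Let $\mathcal O$ be the set of maximizers in (1). For a law $\pi$, define
$$\sigma_Y^2(\pi)\triangleq\mathbb E\operatorname{Var}\Big(\log\frac{p_{Y|U}(Y|U)}{p_Y(Y)}\ \Big|\ U,X\Big).$$
Let $(G,S)\in\mathbb R\times\mathcal H$ be centered Gaussian with covariance
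$$\mathbb E\operatorname{Cov}\Big(\Big(\log\frac{p_{Z|U}(Z|U)}{q(Z)},\ e_Z\Big)\ \Big|\ U,X\Big),$$
and put $\sigma_Z^2(\pi)\triangleq\operatorname{Var}G$. The density of $S$ depends only on $p=p_X$, and we denote it by $g_p$. Densities on $\mathcal H$ refer to Lebesgue measure in the first $|\mathcal Z|-1$ coordinates. We write $g$ for $g_p$ when $p$ is the point mass at $x_0$.

**Definition 2 (Profiles).** A *profile at level $B$* is a pair $(s,f)$, consisting of a number and a function on $\mathcal H$, of one of three kinds.

- *Boundary.* For $\pi\in\mathcal O$ and $(\alpha,\beta,v)\in\mathcal T$,
$$s=\Phi\Big(\frac{\alpha-B}{\sigma_Y(\pi)}\Big),\qquad f(\xi)=g_{p_X}(\xi-v)\,P\big(\beta+G\le B+B_K\mid S=\xi-v\big).\tag{2}$$
- *Silent.* Here $s=0$ and $f(\xi)=g_p(\xi-v)$, where $pV=q$ and $v=\tau(p'V-q)$ for some $\tau\ge0$ and some input distribution $p'$.
- *Overt.* Here $f=0$. If $C<C_W$, then $s=1$. If $C=C_W$, then $s$ is the maximum of $\Phi(-B/\sigma_Y)$ over capacity-achieving laws with $U=X$.

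The level $B$ is *feasible* if some finite convex combination $(s,f)$ of profiles satisfies
$$s\ge1-\epsilon,\qquad\int_{\mathcal H}\min\{f,g\}\ge1-\delta.\tag{3}$$
Let $B^*$ be the supremum of the feasible levels.

**Theorem 2 (Exact Second-Order Term).** *Assume (A1)–(A3). Let $\epsilon,\delta>0$ with $\epsilon+\delta<1$, and let the positive integers $K_n$ satisfy $\log K_n=nR_K+B_K\sqrt n+o(\sqrt n)$. Then $B^*$ is finite and*
$$\log M^*(n,K_n,\epsilon,\delta)=nC(R_K)+B^*\sqrt n+o(\sqrt n).$$

Achievability is proved in Appendix B and the converse in Appendix C. The choice $K_n=1$ covers communication with no key at all, whenever some law with $p_Z=q$ has $I(U;Y)>I(U;Z)$.

**Remark 1 (Interpretation).** The encoder can shift three quantities by order $\sqrt n$: the receiver's information ($\alpha$), the warden's information ($\beta$), and the warden's symbol counts ($v$). The cone $\mathcal T$ lists the possible shifts. The number $s$ is the probability of correct decoding. The function $f$ is the density of the normalized counts on the event that the codebook is large enough to hide the codeword. Silent profiles give up decoding, and overt profiles give up hiding.

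### B. Geometry of the Tangent Cone

Call $(\mu,\nu,\varphi)$ a *normal* if $\mu\alpha-\nu\beta-\langle\varphi,v\rangle\le0$ on $\mathcal T$. Since $\mathcal T$ contains $(0,1,0)$ and $(-1,-1,0)$, every normal has $\mu\ge\nu\ge0$. We say that the problem is *key-limited* if some normal has $\nu>0$. Otherwise, membership in $\mathcal T$ does not depend on $\beta$.

**Lemma 1.** *Assume (A1)–(A3).*

1. *For some $\zeta>0$, $(-C,-C-\zeta,0)\in\mathcal T$.*
2. *There is a normal with $\mu>\nu$, and also with $\nu>0$ in the key-limited case. We fix one and call it the reference normal.*
3. *All $\pi\in\mathcal O$ have the same output distribution $p_Y=r$. For every normal and every input distribution $p$,*
$$\Delta(p)\triangleq\mu\big(C-D(pW\|r)\big)-\nu\big(b^*-D(pV\|q)\big)+\langle\varphi,pV-q\rangle\ge0.\tag{4}$$
*For $\pi\in\mathcal O$, we have $\nu b(\pi)=\nu b^*$ and $\Delta(p_{X|U})=0$ almost surely.*
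4. *On $\mathcal O$, the variances are bounded, $\sigma_Y^2\ge wC^2/2$, and $\sigma_Z^2\ge wb(\pi)^2/2$.*

*Proof.* 1) By (A3), $(0,R_K-\zeta,0)\in\mathcal K$ for some $\zeta>0$.

2) By Hoffman's error bound for linear systems [18], every $p_X$ is within $O(|p_XV-q|)$ of a distribution $p$ with $pV=q$. Changing $X$ with probability $O(|c(\pi)|)$ therefore enforces $p_Z=q$. By (A1), this changes $a(\pi)$ and $b(\pi)$ by $O(|c(\pi)|)$.

The function in (1), allowing negative arguments, is concave. By (A3), $R_K$ is interior to its domain, so it has a finite supergradient there. Hence, for a constant $A$,
$$a-C\le A\big(|b-a-R_K|+|c|\big)\quad\text{on }\mathcal K .$$
It follows that $\alpha\le A(|\beta-\alpha|+|v|)$ on $\mathcal T$. So $(1,1,0)\notin\mathcal T$, and separation gives a normal with $\mu>\nu$. In the key-limited case, add to it a normal with $\nu>0$.

3) Mixing two maximizers with different $p_Y$ would strictly increase $a$ and preserve the constraints. Thus $r$ is unique. For $\pi\in\mathcal O$ we have $b(\pi)\le b^*$, and the normal inequality gives $\nu(b^*-b(\pi))\le0$.

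Now mix into $\pi$, with weight $t$, a new value of $U$ whose input distribution is $p$. The new value of $a$ is $(1-t)C+tD(pW\|r)-O(t^2)$. Dividing the normal inequality by $t$ and letting $t\to0$ gives (4). Finally, $\mathbb E\Delta(p_{X|U})=0$ for $\pi\in\mathcal O$.

4) Boundedness follows from (A1). Let $o_u$ be the difference between the largest and smallest values of $\log(p_{Y|U=u}/r)$. The variance of this function under any $W_x$ is at least $wo_u^2/2$, and $o_u\ge D(p_{Y|U=u}\|r)$. Jensen's inequality gives the first bound. The second is proved in the same way. ∎

Call $B$ *almost feasible* if, for every $\eta>0$, it is feasible for $(\epsilon+\eta,\delta+\eta)$.

**Lemma 2.** *Under the assumptions of Theorem 2, $B^*$ is finite. If $B$ is almost feasible, then every $B'<B$ is feasible with strict inequalities in (3).*

*Proof.* Put $\omega=(1-\epsilon-\delta)/5$, and take a ball $A$ with $\int_Ag\ge1-\omega$. For $\eta\le\omega$, a combination feasible for $(\epsilon+\eta,\delta+\eta)$ has $s+\int_Af\ge1+2\omega$. So profiles with $s+\int_Af\ge1+\omega$ carry weight at least $\omega$.

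These are boundary profiles with $s\ge\omega$ and $\int_Af\ge\omega$. They therefore satisfy
$$\alpha\ge B-\Lambda,\qquad\beta\le B+\Lambda,\qquad|v|\le\Lambda,$$
with $\Lambda$ independent of $B$ and $\eta$. The reference normal then bounds $(\mu-\nu)B$, so $B^*<\infty$. For fixed $B$, it also bounds $\alpha$ from above on these profiles.

Pass to level $B'$ and add $\frac{B-B'}{C+\zeta}(-C,-C-\zeta,0)$ to every $(\alpha,\beta,v)$. No $f$ changes and no $s$ decreases. The numerator in (2) increases by a fixed amount, so the combined $s$ increases by at least some $\omega'>0$ independent of $\eta$. Mix in the silent profile $(0,g)$ with weight $\omega'/2$. The result has
$$s\ge1-\epsilon-\eta+\omega'/2,\qquad 1-\int\min\{f,g\}\le(1-\omega'/2)(\delta+\eta).$$
For small $\eta$, both inequalities in (3) are strict.

It remains to find a feasible level. Fix $\pi\in\mathcal O$. If $v$ is an independent centered Gaussian with covariance $\operatorname{Cov}(V_X)$, then $v+S$ has density $g$. Approximate the law of $v$ by a finitely supported one on the span of $\{V_x-q:p_X(x)>0\}$. This span is also the cone generated by these vectors, because $\mathbb E V_X=q$. Hence each such $v$ extends to a point of $\mathcal T$. Add $t(-C,-C-\zeta,0)$ to these points and take $B=-t(C+\zeta/2)$. Both $\alpha-B$ and $B-\beta$ tend to infinity with $t$, so (3) holds for a fine enough approximation and large $t$. ∎

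### C. A Closed Form

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $\mathcal T=\{\alpha\le\lambda\beta\}$ with $0<\lambda<1$. Suppose also that one law in $\mathcal O$ minimizes both variances, and write $\sigma_Y,\sigma_Z$ for its values. Put*
$$t_\epsilon=Q^{-1}(\epsilon),\quad t_\delta=Q^{-1}(\delta),\quad u_1=\sigma_Ye^{t_\epsilon^2/2},\quad u_2=\lambda\sigma_Ze^{t_\delta^2/2}.$$
*If $u_1\epsilon+u_2\delta\le\frac12\min\{u_1,u_2\}$, then*
$$B^*=\frac{\lambda B_K-\sigma_YQ^{-1}(\epsilon)-\lambda\sigma_ZQ^{-1}(\delta)}{1-\lambda}.\tag{5}$$

*Proof.* Give each profile the cost $u_1(1-s)+u_2(1-\int f)$. Feasibility requires average cost at most $u_1\epsilon+u_2\delta$. For a boundary profile, put $t_1=(\alpha-B)/\sigma_Y$ and $t_2=(B+B_K-\beta)/\sigma_Z$. Membership in $\mathcal T$ is equivalent to
$$\sigma_Yt_1+\lambda\sigma_Zt_2\le\lambda B_K-(1-\lambda)B.$$

Silent and overt profiles, and those with $t_1<0$ or $t_2<0$, cost more than $\frac12\min\{u_1,u_2\}$. The hypothesis gives $t_\epsilon,t_\delta\ge0$. By convexity of $Q$ on $[0,\infty)$, every remaining profile costs at least
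$$u_1\epsilon+u_2\delta+\frac{\sigma_Y(t_\epsilon-t_1)+\lambda\sigma_Z(t_\delta-t_2)}{\sqrt{2\pi}}.$$
So no level above (5) is feasible.

Below (5), use the minimizing law with fixed $t_1>t_\epsilon$ and $t_2>t_\delta$, and take $v$ Gaussian as in Lemma 2. Then $s>1-\epsilon$, $f\le g$ and $\int f>1-\delta$. A finite approximation satisfies (3). ∎

**Example 1 (Ternary Input, Binary Outputs).** Let $\mathcal X=\{-1,0,1\}$, $x_0=0$, and
$$W(y|x)=\frac{1+\rho_Yxy}2,\qquad V(z|x)=\frac{1+\rho_Zxz}2,\qquad y,z\in\{\pm1\},$$
with $0<\rho_Y<\rho_Z<1$. Put $d(t)=\int_0^t\operatorname{artanh}u\,du$. Fix $m\in(0,1)$ and set
$$R_K=d(\rho_Zm)-d(\rho_Ym),\qquad\lambda=\frac{\rho_Y\operatorname{artanh}(\rho_Ym)}{\rho_Z\operatorname{artanh}(\rho_Zm)}.$$
With $m_U=\mathbb E[X|U]$, we have $a(\pi)=\mathbb E\,d(\rho_Ym_U)-d(\rho_Y\mathbb E m_U)$ and $b(\pi)=\mathbb E\,d(\rho_Zm_U)$.

Comparing power series coefficients shows that $\lambda$ strictly decreases in $m$. Hence
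$$a(\pi)-\lambda b(\pi)\le d(\rho_Ym)-\lambda d(\rho_Zm),$$
with equality exactly when $m_U$ is uniform on $\{\pm m\}$. These laws form $\mathcal O$, and $C=d(\rho_Ym)$. Varying $m$ and the probability of its sign shows that $\mathcal T=\{\alpha\le\lambda\beta\}$. Both variances are smallest when $x_0$ is unused:
$$\sigma_Y=\sqrt{1-\rho_Y^2}\,\operatorname{artanh}(\rho_Ym),\qquad\sigma_Z=\sqrt{1-\rho_Z^2}\,\operatorname{artanh}(\rho_Zm).$$
For $(\rho_Y,\rho_Z,m)=(0.6,0.8,0.5)$ and $B_K=0$, we get $R_K\approx0.0366$ and $C\approx0.0457$. Corollary 1 gives $B^*\approx-0.856\,Q^{-1}(\epsilon)$ whenever $0<\epsilon=\delta\le0.18$.

## IV. Conclusions

The region of [1, Theorem 1] remains the covert capacity region of every DMC as long as $\epsilon+\delta<1$. Under (A1)–(A3), and for $\epsilon,\delta>0$ in this range, we have also determined the $\sqrt n$ term of the message–key trade-off. The second-order theorem does not cover channels with zero transition probabilities. It also excludes $R_K=0$ when no covert law favors the receiver, as happens when $Y=Z$. We have not treated quantum or multiple-access channels.

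## Appendix A: Proof of Theorem 1

This appendix does not use (A1)–(A3). Write $\Xi=(J,X^n)$. For a distribution $r$ on $\mathcal Y$, put
$$L_Y=\log\frac{P(Y^n|J)}{r^{\otimes n}(Y^n)},\qquad L_Z=\log\frac{P(Z^n|J)}{q^{\otimes n}(Z^n)}.$$
For every $\gamma>0$ and $h:\mathcal Z^n\to[0,1]$, an $(\epsilon,\delta)$-code satisfies
$$P(\text{correct decoding},\ L_Y<\log M-\gamma)\le e^{-\gamma},\tag{6}$$
$$\mathbb E\big[h(Z^n)\mathbf 1\{L_Z\le\log MK+\gamma\}\big]\ge\mathbb E_{q^{\otimes n}}h-\delta-e^{-\gamma}.\tag{7}$$
For (6), sum over the disjoint decoding sets of each key. For (7), note that the union over $j$ of the sets $\{z^n:P(z^n|j)>MKe^\gamma q^{\otimes n}(z^n)\}$ has $q^{\otimes n}$-probability at most $e^{-\gamma}$. Apply covertness to $h$ times the indicator of its complement.

Let $E$ be an event determined by $(\Xi,Y^n,Z^n)$, on which $L_Y$ and $L_Z$ are finite. A tilde denotes conditioning on $E$. Put $U_t=(J,Y^{t-1},Z_{t+1}^n)$. Let $p_t,r_t,q_t$ be the conditional laws of $X_t,Y_t,Z_t$ given $U_t$ under $\tilde P$. Let $P_t$ and $\tilde P_t$ be the laws of $Y_t$ given $(J,Y^{t-1})$ under $P$ and $\tilde P$.

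**Lemma 3.** *Suppose $P(E)\ge e^{-\kappa}$, and put $\Gamma=\sum_t\tilde{\mathbb E}D(r_t\|\tilde P_t)\ge0$. Then each of*
$$\sum_t\tilde{\mathbb E}D(r_t\|p_tW),\qquad\sum_t\tilde{\mathbb E}D(q_t\|p_tV),\qquad\sum_t\tilde{\mathbb E}D(\tilde P_t\|P_t),\tag{8}$$
$$\sum_t\tilde{\mathbb E}D(r_t\|r)-\Gamma-\tilde{\mathbb E}L_Y,\qquad\sum_t\tilde{\mathbb E}D(q_t\|q)-\Gamma-\tilde{\mathbb E}L_Z\tag{9}$$
*lies in $[0,\kappa]$.*

*Proof.* We have
$$\sum_t\tilde{\mathbb E}D(r_t\|p_tW)\overset{(a)}\le\sum_t\tilde{\mathbb E}D\big(\tilde P_{Y_t|\Xi,Y^{t-1},Z^n}\|W_{X_t}\big)\overset{(b)}\le D(\tilde P\|P)\le\kappa,$$
where $(a)$ is joint convexity and $(b)$ is the chain rule. The second sum is treated likewise, in reverse order. The third equals $\tilde{\mathbb E}D(\tilde P_{Y^n|J}\|P_{Y^n|J})\le\kappa$.

Let
$$D_t=\tilde{\mathbb E}D\big(\tilde P_{Y^tZ_{t+1}^n|J}\,\|\,r^{\otimes t}\otimes q^{\otimes(n-t)}\big).$$
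Then $D_t-D_{t-1}=\tilde{\mathbb E}[D(r_t\|r)-D(q_t\|q)]$. Since $\tilde P_t=\tilde{\mathbb E}[r_t|J,Y^{t-1}]$, we also have $\sum_t\tilde{\mathbb E}D(r_t\|r)=D_n+\Gamma$. Telescoping gives $\sum_t\tilde{\mathbb E}D(q_t\|q)=D_0+\Gamma$. Finally, $D_n-\tilde{\mathbb E}L_Y$ and $D_0-\tilde{\mathbb E}L_Z$ are conditional relative entropies between $\tilde P$ and $P$, so they lie in $[0,\kappa]$. ∎

Suppose the exponential claim fails for $(R,R_K)$. Then, along a subsequence, there are codes with $1-\epsilon_n-\delta_n\ge e^{-\kappa_n}$ and $0\le\kappa_n=o(n)$. Take
$$\gamma=\kappa_n+(|\mathcal Y|+|\mathcal Z|)\log(n+1)+\log6 .$$
Apply (6) with $r$ ranging over all types. Apply (7) to the indicator that the type $\hat Z$ of $Z^n$ satisfies $D(\hat Z\|q)\le\gamma/n$. Under $q^{\otimes n}$, this condition fails with probability at most $(n+1)^{|\mathcal Z|}e^{-\gamma}$.

A union bound and the pigeonhole principle give a type $r$ for which the event
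$$E=\{Y^n\text{ has type }r,\ L_Y\ge\log M-\gamma,\ L_Z\le\log MK+\gamma,\ D(\hat Z\|q)\le\gamma/n\}$$
has probability $e^{-o(n)}$.

Choose $t$ uniformly and put $U=(t,U_t)$. Under $\tilde P$, the law of $Y_t$ is $r$ and that of $Z_t$ tends to $q$. By (9),
$$I(U;Y_t)\ge R-o(1),\qquad I(U;Z_t)-I(U;Y_t)\le R_K+o(1).$$
By (8), Pinsker's inequality and uniform continuity of entropy, replacing $Y_t,Z_t$ by fresh channel outputs of $X_t$ changes all these quantities by $o(1)$. The support lemma and compactness give $R\le C(R_K)$, a contradiction.

This proves the exponential claim. Since $\mathcal C_{0,0}$ is closed, it also proves the case $\epsilon+\delta<1$. For $\epsilon+\delta\ge1$, use an ordinary code with probability $1-\epsilon$ and send $x_0^n$ otherwise. The strong converse for $W$ [13] excludes $R>C_W$. ∎

## Appendix B: Achievability Proof of Theorem 2

Fix $B<B^*$, and put $M=\lceil e^{nC+B\sqrt n}\rceil$ and $K=K_n$. By Lemma 2, some finite combination of profiles, with weights $\lambda_i$, satisfies (3) strictly.

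For a boundary profile with $b(\pi)<b^*$, replace the conditional probability in (2) by one. This only increases $f$. If $b(\pi)=b^*$, then $\sigma_Z>0$. In both cases the profile is now continuous in $(\alpha,\beta,v)$, with $f$ regarded as an element of $L^1$. We may therefore assume that, for some law $\pi'$ and some $\tau,l\ge0$,
$$\alpha=\tau\big(a(\pi')-l-C\big),\qquad\beta\ge\tau\big(b(\pi')-l-b^*\big),\qquad v=\tau c(\pi').\tag{10}$$

### A. Codebook Generation

For each boundary profile $i$, choose a joint type
$$\pi_n=(1-\tau/\sqrt n)\,\pi+(\tau/\sqrt n)\,\pi'+O(1/n),$$
where the two $U$-alphabets are disjoint and rounding does not enlarge the support. Put $N_i=\lceil e^{\tau l\sqrt n}\rceil$. For the overt profile, use $U=X$, a capacity-achieving law attaining its value of $s$, and $\tau=0$.

For each of these profiles, each message and each key, draw $N_i$ codewords independently and uniformly from the $U$-type class. Below, $p^{(n)}$ denotes the distributions induced by $\pi_n$.

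### B. Encoding and Decoding

The encoder privately selects profile $i$ with probability $\lambda_i$. For a silent profile, it sends a uniform sequence of type $(1-\tau/\sqrt n)p+(\tau/\sqrt n)p'+O(1/n)$. Otherwise it picks one of the $N_i$ codewords uniformly. It then sends a uniform $x^n$ among those having joint type $\pi_n$ with that codeword.

Given the key, the decoder looks for the unique message with a codeword, in any profile $i$, satisfying
$$\sum_t\log\frac{p^{(n)}(y_t|u_t)}{p^{(n)}(y_t)}\ge\log(MN_i)+n^{1/4}.\tag{11}$$
The uniform law on a type class is at most a polynomial in $n$ times the corresponding product law. By Markov's inequality, for every $y^n$, an independent codeword passes (11) with probability at most $\operatorname{poly}(n)e^{-n^{1/4}}/(MN_i)$. So a wrong message passes with probability $o(1)$.

Given the transmitted $(u^n,x^n)$, the left side of (11) is a sum of independent bounded terms. Its variance is $n\sigma_Y^2(\pi)+o(n)$, and its mean is
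$$na(\pi_n)\ge na(\pi)+\tau\sqrt n\big(a(\pi')-a(\pi)\big)-O(1).$$
By (10) and the central limit theorem, the expected success probability of the code is at least $s-o(1)$.

### C. Covertness Analysis

For a boundary profile $i$, let $P_i(z^n|u^n)$ be the channel from the codeword to the warden. Let $\mathcal G_i$ be the event
$$\sum_t\log\frac{p^{(n)}(z_t|u_t)}{q(z_t)}\le\log(MKN_i)-n^{1/4}.\tag{12}$$
Put $\Psi_i(z^n)=\mathbb E[P_i(z^n|U^n)\mathbf 1_{\mathcal G_i}]$, and let $\hat\Psi_i$ be the corresponding average over the $MKN_i$ codewords. Since $P_i(z^n|u^n)\le\operatorname{poly}(n)\prod_tp^{(n)}(z_t|u_t)$,
$$\mathbb E\|\hat\Psi_i-\Psi_i\|_1\overset{(a)}\le\sum_{z^n}\sqrt{\operatorname{poly}(n)\,e^{-n^{1/4}}q^{\otimes n}(z^n)\Psi_i(z^n)}\overset{(b)}\longrightarrow0.\tag{13}$$
Here $(a)$ bounds each mean deviation by a standard deviation and uses (12), and $(b)$ is the Cauchy–Schwarz inequality.

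For a silent profile, let $\Psi_i=\hat\Psi_i$ be its output law. For the overt profile, let both be zero. The warden's law dominates $\sum_i\lambda_i\hat\Psi_i$. With $\Psi=\sum_i\lambda_i\Psi_i$, its distance from $q^{\otimes n}$ is therefore at most
$$1-\sum_{z^n}\min\{\Psi(z^n),q^{\otimes n}(z^n)\}+\sum_i\lambda_i\|\hat\Psi_i-\Psi_i\|_1.\tag{14}$$

Both $\Psi$ and $q^{\otimes n}$ are constant on type classes. Spread the mass of each type $\hat z$ uniformly over the lattice cell at $\sqrt n(\hat z-q)$. This gives step functions $f_n$ and $g_n$ on $\mathcal H$, and the sum of minima in (14) equals $\int\min\{f_n,g_n\}$. The local limit theorem for multinomial distributions gives $g_n\to g$ pointwise. We claim that $\liminf f_n\ge f$ almost everywhere.

Consider a boundary profile and fix $(u^n,x^n)$. Condition on the outputs at the $O(\sqrt n)$ positions assigned to $\pi'$. With probability tending to one, their joint counts are within $n^{1/3}$ of their means. In the remaining positions, the output counts for the pairs $(u,x)$ are independent multinomial vectors, each with a linear number of trials. After centering and scaling, their probability functions converge locally uniformly to Gaussian densities.

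In these variables, $\sqrt n(\hat z-q)$ tends to $v+S$. By (10), if $\beta+G<B+B_K$, then (12) holds for all large $n$. When $b(\pi)<b^*$, it holds for all large $n$ without this condition. Fixing $\hat z$ determines one of the multinomial vectors from the others. Summing over the others and applying Fatou's lemma proves the claim for this profile. Silent profiles are handled in the same way, without (12).

A second application of Fatou's lemma gives
$$\liminf\int\min\{f_n,g_n\}\ge\int\min\{f,g\}>1-\delta .$$
By (13), the random code is covert at level $\delta$ with probability tending to one. Since $s>1-\epsilon$, Markov's inequality shows that its error is at most $\epsilon$ with probability bounded away from zero. Some codebook has both properties. ∎

## Appendix C: Converse Proof of Theorem 2

Let $B<\limsup(\log M^*-nC)/\sqrt n$. By Lemma 2, it suffices to show that $B$ is almost feasible.

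Put $M=\lceil e^{nC+B\sqrt n}\rceil$. Along a subsequence, $M^*/M\to\infty$. Discard fewer than $M$ messages of an optimal code and merge the others into $M$ equal groups, with the encoder choosing uniformly within a group. This gives $(\epsilon+o(1),\delta+o(1))$-codes with $M$ messages.

We use the notation of Appendix A, with $r$ from Lemma 1 and $\gamma=n^{1/4}$. Let $T$ be the type of $X^n$, and put
$$v_n=\sqrt n(TV-q),\qquad S_n=\frac1{\sqrt n}\sum_t(e_{Z_t}-V_{X_t}),\qquad L_Y'=\log\frac{P(Y^n|J)}{(TW)^{\otimes n}(Y^n)}.$$
Then $\sqrt n(\hat Z-q)=v_n+S_n$ and $\mathbb E[L_Y'|\Xi]=\mathbb E[L_Y|\Xi]-nD(TW\|r)$.

Changing one output symbol changes each of $L_Y,L_Y',L_Z$ by at most $2\log(1/w)$. By the Efron–Stein inequality, their variances given $\Xi$ are uniformly $O(n)$. For a constant $\Lambda$, to be chosen later, let $\mathcal A$ be the event
$$\mathbb E[L_Y'|\Xi]\ge nC-\Lambda\sqrt n,\qquad\mathbb E[L_Z|\Xi]\le nb^*+\Lambda\sqrt n,\qquad|v_n|\le\Lambda.\tag{15}$$

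### A. Separating the Noise

In the key-limited case, consider the zero set of $\Delta$ for the reference normal. On this set, $pW$ determines $pV$. Otherwise, strict convexity of $D(\cdot\|q)$ would make $\Delta$ negative at a midpoint. By compactness and the Tietze extension theorem, there is a continuous map $\chi$ from distributions on $\mathcal Y$ to $\mathbb R^{\mathcal Z}$ such that
$$\chi(pW)=\log(pV/q)\quad\text{whenever }\Delta(p)=0.\tag{16}$$
Define
$$N_Y=\sum_t\langle\log(P_t/r),\,e_{Y_t}-W_{X_t}\rangle,\qquad N_Z=\sum_t\langle\chi(P_t),\,e_{Z_t}-V_{X_t}\rangle,$$
$$\alpha_n=\frac{L_Y-N_Y-nC}{\sqrt n},\qquad\beta_n=\frac{L_Z-N_Z-nb^*}{\sqrt n}.$$
Outside the key-limited case, set $\chi=0$ and $\beta_n=0$ instead. Given $\Xi$, the sum $N_Y$ is a martingale with bounded increments. Given $(\Xi,Y^n)$, the terms of $N_Z$ are independent, centered and bounded.

For $P'$ in the convex hull of the rows of $W$, let $\theta(P',x)$ be the vector listing two quantities:

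- the variance of $\log(P'/r)$ under $W_x$;
- the covariance matrix of $(\chi(P')(Z),e_Z)$ under $V_x$.

This vector is continuous in $P'$. Put
$$\Theta_n=\frac1n\sum_t\theta(P_t,X_t),\qquad\Theta(\pi)=\mathbb E\,\theta(p_{Y|U},X).$$
For $\pi\in\mathcal O$, the vector $\Theta(\pi)$ contains $\sigma_Y^2(\pi)$ and the covariance of $S$. In the key-limited case it contains the covariance of $(G,S)$, by (16) and Lemma 1.

**Lemma 4.** *On $\mathcal A$, the distance from $(\alpha_n,\beta_n,v_n)$ to $\mathcal T$ and the distance from $\Theta_n$ to $\Theta(\mathcal O)$ tend to zero in probability.*

*Proof.* Consider any events $E\subseteq\mathcal A$ whose probabilities stay bounded away from zero along a subsequence. Apply Lemma 3 with $\kappa=O(1)$. Put
$$A_Y=\sum_t\tilde{\mathbb E}\langle\log(p_tW/r),r_t-p_tW\rangle,\qquad A_Z=\sum_t\tilde{\mathbb E}\langle\log(p_tV/q),q_t-p_tV\rangle.$$
By (8) and Pinsker's inequality,
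$$\sum_t\tilde{\mathbb E}\big(|r_t-p_tW|^2+|q_t-p_tV|^2\big)=O(1),\tag{17}$$
so $A_Y$ and $A_Z$ are $O(\sqrt n)$. We have the identity
$$D(r_t\|r)=D(p_tW\|r)+\langle\log(p_tW/r),r_t-p_tW\rangle+D(r_t\|p_tW),$$
and its analogue for $Z$. With (8) and (9), they give
$$\begin{aligned}\sum_t\tilde{\mathbb E}D(p_tW\|r)&=\tilde{\mathbb E}L_Y-A_Y+\Gamma+O(1),\\ \sum_t\tilde{\mathbb E}D(p_tV\|q)&=\tilde{\mathbb E}L_Z-A_Z+\Gamma+O(1).\end{aligned}\tag{18}$$
Substituting into (4) shows that, for every normal,
$$\begin{aligned}&\mu(\tilde{\mathbb E}L_Y-A_Y-nC)-\nu(\tilde{\mathbb E}L_Z-A_Z-nb^*)-\sqrt n\langle\varphi,\tilde{\mathbb E}v_n\rangle\\&\qquad=-(\mu-\nu)\Gamma-\sum_t\tilde{\mathbb E}\Delta(p_t)+O(1).\end{aligned}\tag{19}$$

By (15), the variance bounds and the Cauchy–Schwarz inequality,
$$\tilde{\mathbb E}L_Y\ge nC+n\tilde{\mathbb E}D(TW\|r)-O(\sqrt n),\qquad\tilde{\mathbb E}L_Z\le nb^*+O(\sqrt n).\tag{20}$$
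For the reference normal, (19) therefore gives $\Gamma=O(\sqrt n)$ and $\sum_t\tilde{\mathbb E}\Delta(p_t)=O(\sqrt n)$.

Apply Pinsker's inequality to the successive pairs among $p_tW,r_t,\tilde P_t,P_t$. By (8) and the bound on $\Gamma$,
$$\frac1n\sum_t\tilde{\mathbb E}|p_tW-P_t|^2\to0.\tag{21}$$
In the key-limited case, the bound on $\Delta$, together with (16), (21) and compactness, also gives
$$\frac1n\sum_t\tilde{\mathbb E}|\log(p_tV/q)-\chi(P_t)|^2\to0.\tag{22}$$

Since $P_t$ is a function of $U_t$,
$$\tilde{\mathbb E}N_Y=\sum_t\tilde{\mathbb E}\langle\log(P_t/r),r_t-p_tW\rangle,\qquad\tilde{\mathbb E}N_Z=\sum_t\tilde{\mathbb E}\langle\chi(P_t),q_t-p_tV\rangle.$$
By (17), (21) and Cauchy–Schwarz, $A_Y=\tilde{\mathbb E}N_Y+o(\sqrt n)$. In the key-limited case, (22) likewise gives $A_Z=\tilde{\mathbb E}N_Z+o(\sqrt n)$. In the other case every normal has $\nu=0$. So (19) yields, for every normal,
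$$\tilde{\mathbb E}\big[\mu\alpha_n-\nu\beta_n-\langle\varphi,v_n\rangle\big]\le o(1).\tag{23}$$

Take $E$ to be the part of $\mathcal A$ where the bracket exceeds a fixed $\eta>0$. Then (23) shows that $P(E)\to0$. On $\mathcal A$, the variance bounds show that $\alpha_n$ is bounded below and $\beta_n$ is bounded above, in probability. The inequality for the reference normal then makes $(\alpha_n,\beta_n,v_n)$ bounded in probability. Any compact set disjoint from $\mathcal T$ is covered by finitely many half-spaces on which a normal inequality fails by a fixed margin. This proves the first assertion.

For the second, return to general $E$. Let $\tilde\pi$ be the law of $((t,U_t),X_t)$ under $\tilde P$, with $t$ uniform. By (15), (18), (20), the bound on $\Gamma$ and convexity of $D(\cdot\|r)$,
$$a(\tilde\pi)\ge C-o(1),\qquad b(\tilde\pi)\le b^*+o(1),\qquad c(\tilde\pi)\to0.$$
The support lemma bounds the $U$-alphabet while preserving $a,b,c$ and $\Theta$. Every limit point of the reduced laws belongs to $\mathcal O$. By (21), $\tilde{\mathbb E}\Theta_n-\Theta(\tilde\pi)\to0$. Hence $\tilde{\mathbb E}\Theta_n$ approaches $\Theta(\mathcal O)$.

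Now take $E$ to be the part of $\mathcal A$ where $\Theta_n$ lies in a fixed ball at positive distance from $\Theta(\mathcal O)$. Its probability must tend to zero. Since $\Theta_n$ is bounded, a finite cover by such balls completes the proof. ∎

### B. Concentration of the Variances

**Lemma 5.** *There is a function $\bar\Theta_n$ of $\Xi$ such that $\mathbb E|\Theta_n-\bar\Theta_n|\to0$.*

*Proof.* Work with one coordinate, and let $\bar\Theta_n$ be its conditional median given $\Xi$. Define $P^+$ by keeping the law of $\Xi$ and, given $\Xi$, conditioning $Y^n$ on $\Theta_n\ge\bar\Theta_n$. Define $P^-$ with the reverse inequality. Then $P^\pm\le2P$ and
$$\mathbb E|\Theta_n-\bar\Theta_n|\le\mathbb E^+\Theta_n-\mathbb E^-\Theta_n .$$
It suffices to show that $\mathbb E'\Theta_n-\mathbb E\Theta_n\to0$ for $P'\in\{P^+,P^-\}$.

Marton's inequality [14] says that a law with relative entropy at most $\kappa$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{n\kappa/2}$. Apply it given $\Xi$, with $\kappa=\log2$, to couple $Y^n\sim P$ and $Y'^n\sim P'$. Let $\Omega$ record the positions where they differ and both symbols at those positions. The expected fraction of such positions is $O(n^{-1/2})$, so $H(\Omega)=o(n)$.

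Let $F_t$ be the law of $Y_t$ given $(J,Y^{t-1},\Omega)$, and $F_t'$ the law of $Y'_t$ given $(J,Y'^{t-1},\Omega)$. These two triples determine each other. Hence $F_t=F'_t$ unless $t$ is a recorded position. Write $P_t'$ for the function $P_t$ evaluated at $(J,Y'^{t-1})$. The chain rule gives
$$\sum_t\mathbb ED(F'_t\|P'_t)=I(Y'^n;\Omega|J)+\mathbb ED(P'_{Y^n|J}\|P_{Y^n|J})\le H(\Omega)+\log2 .$$
Similarly, $\sum_t\mathbb ED(F_t\|P_t)\le H(\Omega)$. By Pinsker's inequality, $\frac1n\sum_t\mathbb E|P_t-P'_t|\to0$. Uniform continuity of $\theta$ finishes the proof. ∎

### C. Assigning a Profile to Each Input

Fix $\eta>0$. We first choose a class of test functions. Every profile density is log-concave and dominated by a translate of some $g_p$. The covariances of the $g_p$ are uniformly bounded and uniformly nonsingular on $\mathcal H$. The variation of a log-concave function along a line is at most twice its supremum there. Hence
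$$\|f(\cdot+\xi)-f\|_1=O(|\xi|),$$
uniformly over profiles and their convex combinations.

Take a ball of $g$-probability at least $1-\eta$. Let $\mathcal F$ consist of the indicators of its measurable subsets, each convolved with one fixed smooth probability density of sufficiently small support. The members of $\mathcal F$ take values in $[0,1]$, are uniformly Lipschitz, and vanish outside a fixed ball. For every convex combination $f$,
$$1-\int\min\{f,g\}=\int(g-f)^+\le\sup_{h\in\mathcal F}\int h(g-f)+2\eta.\tag{24}$$

Define
$$s_n(\Xi)=P\big(\text{correct decoding},\ \min\{L_Y,L'_Y\}\ge\log M-\gamma\mid\Xi\big),$$
$$f_n(\Xi;h)=\mathbb E\big[h(v_n+S_n)\mathbf 1\{L_Z\le\log MK+\gamma\}\mid\Xi\big].$$
Apply (6) to $r$ and to each of the polynomially many distributions $TW$. Apply (7) with the central limit theorem under $q^{\otimes n}$. Uniformly in $h\in\mathcal F$, we obtain
$$\mathbb Es_n(\Xi)\ge1-\epsilon-o(1),\qquad\mathbb Ef_n(\Xi;h)\ge\int hg-\delta-o(1).\tag{25}$$

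By Chebyshev's inequality, we can fix $\Lambda$ so large that the following two statements hold for large $n$. Failure of the first condition in (15) implies $s_n(\Xi)\le\eta$. Failure of either other condition implies $f_n(\Xi;h)\le\eta$ for all $h\in\mathcal F$.

We now assign profiles $(s_\Xi,f_\Xi)$ such that
$$s_n(\Xi)\le s_\Xi+\eta+o(1),\qquad f_n(\Xi;h)\le\int hf_\Xi+\eta+o(1).\tag{26}$$
These bounds will hold uniformly in $h\in\mathcal F$ and in $\Xi$ outside a set of vanishing probability. On that exceptional set, any profile may be assigned.

*Case 1: $\Xi$ satisfies (15).* By Lemmas 4 and 5, there are $\pi_\Xi\in\mathcal O$ and $\eta_n\to0$ with the following property. Outside an exceptional set of $\Xi$, the two inequalities
$$|\Theta_n-\Theta(\pi_\Xi)|\le\eta_n,\qquad\operatorname{dist}\big((\alpha_n,\beta_n,v_n),\mathcal T\big)\le\eta_n\tag{27}$$
hold with conditional probability at least $1-\eta_n^2$.

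Fix such a $\Xi$. Call $y^n$ *good* if (27) holds with probability at least $1-\eta_n$ over $Z^n$. Good sequences have probability at least $1-\eta_n$. Note that $\alpha_n$ and $\Theta_n$ do not depend on $Z^n$. Let $y_*^n$ maximize $\alpha_n$ among good sequences, and let $\alpha$ be the maximum. Let $\beta$ be the minimum of $\beta_n(y_*^n,z^n)$ over those $z^n$ for which (27) holds. Then $(\alpha,\beta,v_n)$ is within $\eta_n$ of $\mathcal T$.

With conditional probability at least $1-\eta_n$,
$$L_Y\le nC+\alpha\sqrt n+N_Y.\tag{28}$$
The outputs are independent given $\Xi$, and $L_Z$ does not depend on $Y^n$. So in the key-limited case we also have, with conditional probability at least $1-\eta_n$,
$$L_Z\ge nb^*+\beta\sqrt n+N_Z(y_*^n,Z^n).\tag{29}$$

The martingale central limit theorem [19, Corollary 3.1] gives a Gaussian limit when the increments are uniformly $o(1)$ and the sum of conditional variances converges in probability to a constant. By (27), it applies to $N_Y/\sqrt n$, with variance $\sigma_Y^2(\pi_\Xi)$.

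The vector $(N_Z(y_*^n,Z^n)/\sqrt n,S_n)$ is a normalized sum of independent bounded vectors. Its covariance is recorded in $\Theta_n(y_*^n)$. By the Lindeberg theorem, $S_n$ is asymptotically distributed as $S$. In the key-limited case, the whole vector is asymptotically distributed as $(G,S)$.

These approximations are uniform in $\Xi$, since every sequence of values $\Theta(\pi_\Xi)$ has a convergent subsequence. They are uniform over thresholds and translates of $h\in\mathcal F$, by the variance lower bounds in Lemma 1 and the Lipschitz bound on $\mathcal F$.

In the key-limited case, (28) and (29) now give (26) for the boundary profile formed from $\pi_\Xi$ and the point of $\mathcal T$ nearest to $(\alpha,\beta,v_n)$. In the other case, use the same point but lower its second coordinate until $P(\beta+G>B+B_K)\le\eta$. The point stays in $\mathcal T$. Then (26) follows from (28) and from dropping the indicator in $f_n(\Xi;h)$.

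*Case 2: only the first condition in (15) fails.* Then $|v_n|\le\Lambda$, so $T$ is within $o(1)$ of some $p$ with $pV=q$. Assign the silent profile with this $p$ and $v=v_n$. The Lindeberg theorem and the choice of $\Lambda$ give (26).

*Case 3: the second or third condition in (15) fails.* Assign the overt profile. Only the bound on $s_n(\Xi)$ needs proof, and only when $C=C_W$. By the argument of Lemma 1, every capacity-achieving law has $\sigma_Y>0$. The second-order channel coding theorem [20], [21] then says that ordinary codes with $nC_W+B\sqrt n+o(\sqrt n)$ nats have success probability at most $s+o(1)$, where $s$ is the overt value.

Suppose $s_n(\Xi)>s+\eta'$ with probability at least $\eta'$ along a subsequence, for a fixed $\eta'>0$. Then, for some key, at least $\eta'M$ messages have an input sequence decoded correctly with probability above $s+\eta'$. These sequences form an ordinary code that contradicts the theorem just quoted. This proves (26).

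Finally, $\Xi$ takes finitely many values, so $(s,f)=\mathbb E(s_\Xi,f_\Xi)$ is a finite convex combination of profiles. By (24)–(26),
$$s\ge1-\epsilon-\eta-o(1),\qquad\int\min\{f,g\}\ge1-\delta-3\eta-o(1).$$
Since $\eta$ was arbitrary, $B$ is almost feasible. ∎
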